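\documentclass[a4paper,conference,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EB}{E_{\mathrm{B}}}
\newcommand{\ET}{E_{\mathrm{T}}}
\newcommand{\Ew}{E_{\mathrm{w}}}
\newcommand{\Eu}{\overline{E}}
\newcommand{\El}{\underline{E}}
\newcommand{\pf}[1]{\medskip\emph{Proof of #1.}}

\begin{document}

\title{Lossy Joint Source-Channel Coding Below the Critical Rate:\\
Error Exponents in the Wideband and Zero-Rate Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the excess-distortion exponent of joint source-channel coding in the range where Csisz\'ar's bounds differ. For a Gaussian source under squared error, sent over the infinite-bandwidth Gaussian channel with an energy constraint on each codeword, we determine the exponent at every energy and every distortion below the source variance. It equals the random-coding exponent. We obtain the same result for finite sources under a single-letter condition. For an equiprobable $q$-ary source under Hamming distortion the condition is $\Delta<(1-1/q)/2$, and for larger $\Delta$ the random-coding exponent is strictly exceeded at high energy. We then let the transmission rate vanish on a binary-input channel with positive capacity and no zero-error capacity. For every finite source and distortion measure, the exponent tends to the zero-rate reliability of the channel below a distortion threshold given by a semidefinite program, and exceeds it above the threshold. For a binary source under Hamming distortion and an erasure channel, we find the limit for all $0<\Delta<1/2$.
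\end{abstract}

\section{Introduction}
We study joint source-channel coding (JSCC) with a distortion threshold. A memoryless source with letter distribution $P_V$ emits $\bs{V}\in\mcl{V}^k$. Its codeword $\bs{x}_{\bs{V}}\in\mcl{X}^n$ passes through a discrete memoryless channel (DMC) $W$, and the decoder returns a reproduction $\bs{z}(\bs{Y})\in\mcl{Z}^k$. Unless stated otherwise, the alphabets are finite and $P_V$ is positive. The distortion measure $d\geq0$ satisfies $\min_z d(v,z)=0$ for every $v$, and is averaged over the $k$ letters. For a fixed $\Delta>0$, the error probability is
\begin{align}
p_e\triangleq\PP\big[d(\bs{V},\bs{z}(\bs{Y}))>\Delta\big].
\end{align}
At transmission rate $t$ we take $k=\lfloor tn\rfloor$. We write $\El(t)$ and $\Eu(t)$ for the lower and upper limits of $-\frac1n\log p_e$ for optimal codes.

We also consider the \emph{wideband channel} $\bs{Y}=\bs{x}+\bs{N}$. Here $\bs{N}$ is a standard Gaussian vector, the dimension $n$ is unrestricted, and every codeword satisfies $\|\bs{x}_{\bs{v}}\|^2\leq 2kC$. Thus $C>0$ is the ratio of the energy per source letter to the noise spectral density, and is also the capacity per source letter. The lower and upper limits of $-\frac1k\log p_e$ for optimal codes are denoted by $\El_\infty(C)$ and $\Eu_\infty(C)$.

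For lossless transmission, Csisz\'ar \cite{csiszar80} gave a random-coding exponent and a converse in terms of the channel reliability function. In \cite{csiszar82} he treated a distortion threshold and added expurgated exponents. Moeini and Guill\'en i F\`abregas \cite{moeini} recently attained both the random-coding and the expurgated lossless exponents with one random Gilbert-Varshamov ensemble, extending \cite{somekh}. These results raise the question of when such exponents are optimal below the critical rate.

With a distortion threshold, the converse of \cite{csiszar82} involves only the sphere-packing exponent, as does its Gaussian counterpart \cite{zhong09}. It therefore leaves a gap even on the wideband channel, whose reliability function is known at all rates \cite{wyner,gallager}. The usual tools do not close this gap. The straight-line bound of \cite{sgb} is false in the lossy setting, since uncoded transmission over a matched channel attains the sphere-packing exponent \cite{kw}. One can restrict a code to source sequences of which no two share a reproduction, as in \cite{kmp}, but this loses the difference between a covering rate and a packing rate.

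In this paper we prove a converse that retains the full rate-distortion function. It gives the exact exponent of a Gaussian source on the wideband channel, at all energies and all distortions below the variance (Theorem~\ref{thm:gauss}). It does the same for finite sources under a condition on the dominant source type (Theorem~\ref{thm:wide}). We also construct codes that exceed Csisz\'ar's exponents at large distortion, when the energy is high or the transmission rate is low. In \cite{moeini}, the distance required between two codewords depends on the types of the two source sequences. In our codes it depends on their \emph{joint} type. As $t\to0$ on a binary-input channel, we locate the exact distortion at which such codes start to help (Theorem~\ref{thm:zero}). Above that distortion we determine the limiting exponent only for a binary source and an erasure channel (Theorem~\ref{thm:bec}).

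\subsection{Notation}
Logarithms are natural. The type class of $Q$ is $\mcl{T}^k(Q)$, and $\hat{P}_{\bs{v}\bar{\bs{v}}}$ is a joint type. The rate-distortion function of $Q$ at the level $\Delta$ is $R(Q)$, which is continuous in $Q$. A distribution $\Lambda$ on $\mcl{V}^2$ is regarded as a matrix, and $\Lambda\succeq0$ means that it is symmetric and positive semidefinite. Matrices carry the Frobenius inner product. A reproduction \emph{covers} a source sequence if their distortion is at most $\Delta$. Two source sequences are \emph{compatible} if one reproduction covers both.

\subsection{Preliminaries}
We use two facts from the method of types \cite{ck}, both uniform in $Q$. One reproduction covers at most a fraction $e^{-kR(Q)+o(k)}$ of $\mcl{T}^k(Q)$. Conversely, $e^{kR(Q)+o(k)}$ reproductions suffice to cover $\mcl{T}^k(Q)$.

Let $E_{\mathrm r}$ and $E_{\mathrm{sp}}$ be the random-coding and sphere-packing exponents of $W$. When $W$ has positive entries, the bounds of \cite{csiszar82} (see also \cite{zhong06}) give
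\begin{align}\label{eq:csiszar}
\min_Q\big[tD(Q\|P_V)+E_{\mathrm r}(tR(Q))\big]\leq\El(t)\leq\Eu(t)\leq\inf_{Q:R(Q)>0}\big[tD(Q\|P_V)+E_{\mathrm{sp}}(tR(Q))\big].
\end{align}
Throughout, every DMC has positive capacity and zero zero-error capacity. The distance $d_W(x,\bar x)\triangleq-\log\sum_y\sqrt{W(y|x)W(y|\bar x)}$ is then finite and not identically zero. As the rate vanishes, the expurgated exponent and the reliability function both tend to \cite{sgb}
\begin{align}
\EB\triangleq\max_{\pi}\sum_{x,\bar x}\pi(x)\pi(\bar x)\,d_W(x,\bar x).
\end{align}
The achievable exponents of \cite{csiszar82} have limit at most $\EB$ as $t\to0$.

The reliability function of the wideband channel is
\begin{align}\label{eq:EC}
E_C(R)\triangleq\max_{0\leq\rho\leq1}\Big[\frac{\rho C}{1+\rho}-\rho R\Big]
=\begin{cases}C/2-R,&0\leq R\leq C/4,\\ (\sqrt C-\sqrt R)^2,&C/4\leq R\leq C,\\ 0,&R\geq C.\end{cases}
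\end{align}
The corresponding random-coding exponent for JSCC is
\begin{align}\label{eq:Ew}
\Ew(C)\triangleq\min_Q\big[D(Q\|P_V)+E_C(R(Q))\big].
\end{align}
For large $C$, this is asymptotically one half of the sphere-packing bound.

Finally, we measure how well one reproduction can serve two sequences by
\begin{align}
g(v,\bar v)\triangleq\min_z\frac{d(v,z)+d(\bar v,z)}{2},\qquad
G(Q)\triangleq\EE_{Q\times Q}[g],\qquad
G_+(Q)\triangleq\max_{\Lambda\succeq0:\,\Lambda_V=Q}\EE_\Lambda[g].
\end{align}
Two sequences whose joint type gives $g$ a mean larger than $\Delta$ are incompatible. Clearly $G\leq G_+$. For Hamming distortion,
\begin{align}\label{eq:hamming}
G(Q)=G_+(Q)=\tfrac12\Big(1-\sum_vQ(v)^2\Big),
\end{align}
because $\Lambda\succeq0$ implies $\Lambda-Q\times Q\succeq0$, and hence $\operatorname{tr}\Lambda\geq\sum_vQ(v)^2$.

\section{A Two-Message Converse}
We draw two source sequences independently and generate an output that depends symmetrically on them. Independent sequences are incompatible at low distortion, so the decoder fails on one of them. This is the symmetrization argument for arbitrarily varying channels \cite{cn}. The new step concerns the cost of the change of measure. If the output carries much information about the second sequence, averaging over that sequence lowers the cost by the same amount. If it carries little, the code already fails on a less expensive channel.

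The following lemma applies to arbitrary sources and to channels with densities. Let $(\bs{V},\bar{\bs{V}})\sim\mu\times\mu$. Let $\bs{Y}$ have conditional density $S(\cdot|\bs{V},\bar{\bs{V}})$, where $S$ is symmetric in the two sequences. Let $\bs{Y}'$ be obtained from $(\bs{Y},\bs{V})$ through a channel, and let $S'(\cdot|\bs{V},\bar{\bs{V}})$ be its conditional density.

\begin{lemma}\label{lem:two}
Suppose that $\mu\leq e^{a}P_V^k$, and that every reproduction covers a set of $\mu$-measure at most $e^{-r}$. Suppose also that each of the events
\begin{align}\label{eq:events}
\{\bs{V},\bar{\bs{V}}\text{ compatible}\},\qquad
\Big\{\log\frac{S(\bs{Y}|\bs{V},\bar{\bs{V}})}{W^n(\bs{Y}|\bs{x}_{\bs{V}})}>b_0\Big\},\qquad
\Big\{\log\frac{S'(\bs{Y}'|\bs{V},\bar{\bs{V}})}{W^n(\bs{Y}'|\bs{x}_{\bar{\bs{V}}})}>b_1\Big\}
\end{align}
has probability at most $1/12$. Then every decoder satisfies
\begin{align}
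p_e\geq\tfrac1{96}\exp\big(-a-\max\{b_0-r,\,b_1\}\big).
\end{align}
\end{lemma}

For a DMC, let $\tilde W(y|x,\bar x)\triangleq e^{d_W(x,\bar x)}\sqrt{W(y|x)W(y|\bar x)}$. Direct calculation gives
\begin{align}\label{eq:sym}
D\big(\tilde W(\cdot|x,\bar x)\|W(\cdot|x)\big)+D\big(\tilde W(\cdot|x,\bar x)\|W(\cdot|\bar x)\big)=2d_W(x,\bar x).
\end{align}
For a channel $T(y'|y,x)$, put $\tilde W_T(y'|x,\bar x)\triangleq\sum_y\tilde W(y|x,\bar x)T(y'|y,x)$, and define
\begin{align}\label{eq:ET}
\ET\triangleq\inf_T\max_\pi\sum_{x,\bar x}\pi(x)\pi(\bar x)\,D\big(\tilde W_T(\cdot|x,\bar x)\|W(\cdot|\bar x)\big).
\end{align}
Taking $y'=y$ and using \eqref{eq:sym} shows that $\ET\leq\EB$.

\begin{theorem}\label{thm:conv}
For every $Q$ with $G(Q)>\Delta$,
\begin{align}
\Eu(t)&\leq tD(Q\|P_V)+\max\{\EB-tR(Q),\,\ET\},\label{eq:conv-dmc}\\
\Eu_\infty(C)&\leq D(Q\|P_V)+\max\{C/2-R(Q),\,C/4\}.\label{eq:conv-wide}
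\end{align}
\end{theorem}

All proofs are collected in Section~\ref{sec:proofs}.

\section{Random Codebook Generation}\label{sec:code}
When the decoder hesitates between two compatible sequences, it can return a reproduction that covers both. Compatible sequences may therefore have close codewords. We use this freedom to give incompatible sequences negatively correlated codewords. The next lemma supplies the correlation for an arbitrary distortion measure.

\begin{lemma}\label{lem:sep}
Let $\mcl{N}$ be a closed set of distributions on which $G_+(Q)<\Delta$. There is $\gamma>0$ with the following property. For every $k$ there is a random function $\xi:\mcl{V}^k\to[-1,1]$, with finitely many realizations, such that $\EE[\xi(\bs{v})]=0$ for all $\bs{v}$ and
\begin{align}
\EE[\xi(\bs{v})\xi(\bar{\bs{v}})]\leq-\gamma
\end{align}
for all incompatible $\bs{v},\bar{\bs{v}}$ whose types lie in $\mcl{N}$.
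\end{lemma}

On a DMC, let $\pi^*$ attain $\EB$. Since $\EB>0$, its support contains letters $x_0,x_1$ with $d_W(x_0,x_1)>0$. Fix a small $\eta>0$, and let $\delta_x$ be the point mass at $x$. We generate the codebook as follows:
\begin{enumerate}
\item Draw independent copies $\xi_1,\ldots,\xi_n$ of $\xi$.
\item For each $\bs{v}$ and $j$, draw the $j$-th letter of $\bs{x}_{\bs{v}}$ independently from $\pi^*+\eta\,\xi_j(\bs{v})(\delta_{x_0}-\delta_{x_1})$.
\end{enumerate}
On the wideband channel, we will instead use $\xi(\bs{v})$ directly as a component of the signal.

To describe the decoder, suppose that the source sequences are partitioned into messages $m$ with probabilities $p_m$, and that each message is covered by one reproduction. Two messages are compatible if one reproduction covers their union. For two or three messages, let $B$ denote the integral of the geometric mean of their output densities.

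\begin{lemma}\label{lem:merge}
There is a decoder with
\begin{align}\label{eq:merge}
p_e\leq\sum_{m,\bar m\text{ incompatible}}\sqrt{p_mp_{\bar m}}\,B(m,\bar m)+\sum_{m,\bar m,\tilde m\text{ distinct}}B(m,\bar m,\tilde m).
\end{align}
\end{lemma}

\section{Exact Error Exponents}
\subsection{The Wideband Channel}

\begin{theorem}\label{thm:gauss}
Let the source be standard Gaussian, let $d(v,z)=(v-z)^2$ with real reproductions, and let $0<\Delta<1$. For every $C>0$,
\begin{align}\label{eq:gauss}
\El_\infty(C)=\Eu_\infty(C)=\max_{0\leq\rho\leq1}\Big\{\frac{\rho C}{1+\rho}-\frac12\big[(1+\rho)\log(1+\rho)-\rho-\rho\log\Delta\big]\Big\}.
\end{align}
For $C\geq2\log(2/\Delta)$, this equals $\frac C2+\frac12\log\frac{e\Delta}{4}$.
\end{theorem}

The sphere-packing bound gives \eqref{eq:gauss} only for $C\leq2\log(2/\Delta)$. At higher energies the dominant source sequences have empirical variance $2$. Two independent such sequences are typically incompatible when $\Delta<1$, so Lemma~\ref{lem:two} covers the whole range.

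For finite sources, write $\Phi(Q)\triangleq R(Q)-D(Q\|P_V)$.

\begin{theorem}\label{thm:wide}
Consider a finite source on the wideband channel.
\begin{enumerate}
\item[(a)] If the minimum in \eqref{eq:Ew} is attained at some $Q$ with $R(Q)\geq C/4$ or $G(Q)>\Delta$, then $\El_\infty(C)=\Eu_\infty(C)=\Ew(C)$.
\item[(b)] If $G_+(Q)<\Delta$ for every maximizer $Q$ of $\Phi$, then $\El_\infty(C)>\Ew(C)$ for all sufficiently large $C$.
\end{enumerate}
\end{theorem}

For $C\geq4\log|\mcl{V}|$, the minimizers in \eqref{eq:Ew} are the maximizers of $\Phi$. By \eqref{eq:hamming}, the two parts are then complementary for Hamming distortion, apart from the boundary case $G(Q)=\Delta$.

For example, consider an equiprobable $q$-ary source under Hamming distortion. The uniform distribution maximizes $R(Q)$. It therefore attains \eqref{eq:Ew} for every $C$, and is the only maximizer of $\Phi$. The exponent equals $E_C(R(P_V))$ at all energies if $\Delta<\frac12(1-1/q)$. It is strictly larger at high energy if $\Delta>\frac12(1-1/q)$.

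Part (a) extends to very noisy DMCs. Let $W_\epsilon(y|x)=w(y)(1+\epsilon a_x(y))$, where $w$ is a positive distribution and the functions $a_x$ have mean zero under $w$ and are not all equal.

\begin{corollary}\label{cor:noisy}
Assume the hypothesis of Theorem~\ref{thm:wide}(a). Use the channel $W_\epsilon$ at the transmission rate $t$ for which its capacity equals $tC$. Then $\El(t)/t$ and $\Eu(t)/t$ both tend to $\Ew(C)$ as $\epsilon\to0$.
\end{corollary}

\subsection{Vanishing Transmission Rate}
Define the thresholds
\begin{align}
\Delta_1\triangleq\max_QG(Q),\qquad\Delta_2\triangleq\max_QG_+(Q)=\max_{\Lambda\succeq0}\EE_\Lambda[g].
\end{align}
The second is a semidefinite program over probability matrices. Neither depends on $P_V$ or $W$.

\begin{theorem}\label{thm:zero}
Let $W$ have positive capacity and zero zero-error capacity.
\begin{enumerate}
\item[(a)] If $\Delta<\Delta_1$, then $\El(t)$ and $\Eu(t)$ tend to $\EB$ as $t\to0$.
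\item[(b)] If $W$ has binary input, the same holds for all $\Delta<\Delta_2$.
\item[(c)] If $\Delta>\Delta_2$, then $\liminf_{t\to0}\El(t)>\EB$.
\end{enumerate}
\end{theorem}

Thus $\Delta_2$ is the exact threshold for all binary-input channels. It is the threshold for all the channels of the theorem when $\Delta_1=\Delta_2$. This holds for Hamming distortion by \eqref{eq:hamming}. It also holds whenever $|\mcl{V}|\leq4$, since every probability matrix $\Lambda\succeq0$ of that size is a mixture of products $Q\times Q$ \cite{mm}.

Part (a) can also be deduced from \cite{sgb} by the packing argument mentioned in the introduction. Product couplings and their mixtures play a similar role for arbitrarily varying channels \cite{wbbj}. The converses in part (b) and in the next theorem use spectral arguments related to those of Polyanskiy \cite{poly} for maps between Hamming spaces.

\begin{theorem}\label{thm:bec}
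Consider a binary source under Hamming distortion, $0<\Delta<1/2$, and the binary erasure channel with erasure probability $0<\epsilon<1$. As $t\to0$, both $\El(t)$ and $\Eu(t)$ tend to
\begin{align}
\max\{1/2,\,2\Delta\}\log(1/\epsilon).
\end{align}
\end{theorem}

Here $\EB=\frac12\log(1/\epsilon)$, so the gain over the achievable exponents of \cite{csiszar82} approaches a factor of two as $\Delta\to1/2$.

\section{Proofs}\label{sec:proofs}
\emph{Proof of Lemma~\ref{lem:two}.}
Let $M(\bs{y}|\bs{v})\triangleq\int S(\bs{y}|\bs{v},\bar{\bs{v}})\,\mu(d\bar{\bs{v}})$ be the density of $\bs{Y}$ given $\bs{V}$. Consider the event
\begin{align}
F\triangleq\big\{S(\bs{Y}|\bs{V},\bar{\bs{V}})\leq\tfrac1{12}e^{r}M(\bs{Y}|\bs{V})\big\}.
\end{align}

Suppose first that $\PP[F]\leq1/4$. The pairs $(\bs{V},\bs{Y})$ and $(\bar{\bs{V}},\bs{Y})$ have the same law, and $\bs{z}(\bs{Y})$ cannot cover two incompatible sequences. Hence it fails to cover $\bs{V}$ with probability at least $11/24$. Remove $F$ and the second event in \eqref{eq:events}. With probability at least $\frac{11}{24}-\frac14-\frac1{12}=\frac18$, the decoder fails on $\bs{V}$ and
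\begin{align}
M(\bs{Y}|\bs{V})\leq12e^{b_0-r}W^n(\bs{Y}|\bs{x}_{\bs{V}}).
\end{align}
This event depends only on $(\bs{V},\bs{Y})$, whose law is $\mu\times M$. Changing measure to $P_V^k\times W^n$ gives $\frac18\leq12e^{a+b_0-r}p_e$.

Suppose now that $\PP[F]>1/4$. On $F$, we may bound $S$ by $\frac1{12}e^rM$. When $S$ is replaced by $M$, the sequence $\bar{\bs{V}}$ becomes independent of $(\bs{V},\bs{Y},\bs{Y}')$. Therefore
\begin{align}
\PP\big[F,\ \bs{z}(\bs{Y}')\text{ covers }\bar{\bs{V}}\big]\leq\tfrac1{12}e^re^{-r}=\tfrac1{12}.
\end{align}
Remove also the third event in \eqref{eq:events}. With probability at least $1/12$, the reproduction $\bs{z}(\bs{Y}')$ fails to cover $\bar{\bs{V}}$ and $S'(\bs{Y}'|\bs{V},\bar{\bs{V}})\leq e^{b_1}W^n(\bs{Y}'|\bs{x}_{\bar{\bs{V}}})$. Changing measure gives $\frac1{12}\leq e^{a+b_1}p_e$. \qed

\pf{Theorem~\ref{thm:conv}}
Let $\mu_0$ be uniform on $\mcl{T}^k(Q_k)$, where $Q_k\to Q$. It satisfies the first two conditions of Lemma~\ref{lem:two} with
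\begin{align}\label{eq:ar}
a=kD(Q\|P_V)+o(k),\qquad r=kR(Q)-o(k).
\end{align}
The joint type of two independent samples tends to $Q\times Q$ in probability. Since $G(Q)>\Delta$, they are compatible with vanishing probability. All three properties survive conditioning $\mu_0$ on a set whose measure is bounded away from zero. Fix a code and $\tau>0$. We choose such a set separately for the two channels.

\emph{Wideband channel.} Put $\bs{u}_{\bs{v}}=\bs{x}_{\bs{v}}/\sqrt{2kC}$, so that $\|\bs{u}_{\bs{v}}\|\leq1$. We claim that $\mu_0$ can be conditioned on a set of measure at least $24^{-1-1/\tau}$ so that the resulting law $\mu$ satisfies
\begin{align}\label{eq:pos}
\PP\big[\langle\bs{u}_{\bs{V}},\bs{u}_{\bar{\bs{V}}}\rangle<-\tau\big]\leq1/24.
\end{align}
If \eqref{eq:pos} fails for the current set, that set contains a point $\bs{v}_1$ for which $\{\bar{\bs{v}}:\langle\bs{u}_{\bs{v}_1},\bs{u}_{\bar{\bs{v}}}\rangle<-\tau\}$ has conditional measure above $1/24$. Restrict to this subset and repeat. After $\ell$ steps we have $\ell$ vectors with pairwise inner products below $-\tau$. The squared norm of their sum is at most $\ell-\ell(\ell-1)\tau$. Thus $\ell\leq1+1/\tau$, which proves the claim.

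Now take
\begin{align}
\bs{Y}=\tfrac12(\bs{x}_{\bs{V}}+\bs{x}_{\bar{\bs{V}}})+\bs{N},\qquad
\bs{Y}'=\bs{Y}-\tfrac12\bs{x}_{\bs{V}}=\tfrac12\bs{x}_{\bar{\bs{V}}}+\bs{N}.
\end{align}
Given $(\bs{V},\bar{\bs{V}})$, the two log-likelihood ratios in \eqref{eq:events} are Gaussian with variance $O(k)$. Their means are $\|\bs{x}_{\bs{V}}-\bs{x}_{\bar{\bs{V}}}\|^2/8$ and $\|\bs{x}_{\bar{\bs{V}}}\|^2/8$. The first is at most $kC(1+\tau)/2$ outside the event in \eqref{eq:pos}, and the second is at most $kC/4$. For large $k$, Lemma~\ref{lem:two} therefore applies with $b_0=kC(1+2\tau)/2$ and $b_1=kC(1+\tau)/4$. Letting $\tau\to0$ gives \eqref{eq:conv-wide}.

\emph{DMC.} We use the pinning argument of \cite{montanari,rt}. Write $\bs{X}=\bs{x}_{\bs{V}}$ with $\bs{V}\sim\mu_0$. Let $J_1,J_2,\ldots$ be independent uniform positions, and let $U_\ell=(J_s,X_{J_s})_{s\leq\ell}$. The numbers $h_\ell=\frac1n\sum_iH(X_i|U_\ell)$ lie in $[0,\log|\mcl{X}|]$ and satisfy
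\begin{align}
h_\ell-h_{\ell+1}=\frac1{n^2}\sum_{i,j}I(X_i;X_j|U_\ell).
\end{align}
For any integer $L\geq1$, this difference is at most $L^{-1}\log|\mcl{X}|$ for some $\ell<L$. Fix positions $J_1,\ldots,J_\ell$ for which this bound holds. The values of $(X_{J_s})_{s\leq\ell}$ with probability at least $\frac12|\mcl{X}|^{-L}$ carry at least half of the mass. Given one of these values, the average mutual information is at most $2L^{-1}\log|\mcl{X}|$. Let $\mu$ be $\mu_0$ conditioned on this value. By Pinsker's inequality, under $\mu$,
\begin{align}\label{eq:pin}
\frac1{n^2}\sum_{i,j}\|P_{X_iX_j}-P_{X_i}\times P_{X_j}\|_1\leq2\sqrt{L^{-1}\log|\mcl{X}|}.
\end{align}

Choose $T$ within $\tau$ of the infimum in \eqref{eq:ET}, and take $S=\tilde W^n$ and $S'=\tilde W_T^n$. Each log-likelihood ratio in \eqref{eq:events} is a sum of $n$ terms with bounded second moments, which are independent given the two codewords. At position $j$ the two inputs have law $P_{X_j}\times P_{X_j}$. By \eqref{eq:sym} and \eqref{eq:ET}, the two sums have means at most $n\EB$ and $n(\ET+\tau)$. The covariance of the terms at positions $i\neq j$ is at most a constant times $\|P_{X_iX_j}-P_{X_i}\times P_{X_j}\|_1$. By \eqref{eq:pin}, both variances are $O(n+n^2L^{-1/2})$. For a large fixed $L$, Chebyshev's inequality allows $b_0=n(\EB+\tau)$ and $b_1=n(\ET+2\tau)$. Lemma~\ref{lem:two} and \eqref{eq:ar} give \eqref{eq:conv-dmc} as $\tau\to0$. \qed

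\pf{Lemma~\ref{lem:sep}}
Fix a minimizer $z(v,\bar v)=z(\bar v,v)$ in the definition of $g$. Let $\mcl{B}$ be the set of distributions $\Lambda$ with both marginals in $\mcl{N}$ and
\begin{align}
\max\big\{\EE_\Lambda[d(V,z(V,\bar V))],\ \EE_\Lambda[d(\bar V,z(V,\bar V))]\big\}\geq\Delta.
\end{align}
This set is compact and closed under transposition. It contains the joint type of every incompatible pair with types in $\mcl{N}$, so we may assume that it is nonempty. It contains no $\Lambda\succeq0$, since both expectations then equal $\EE_\Lambda[g]<\Delta$.

We claim that there are $\ell\geq1$, $\gamma>0$ and a matrix $A\succeq0$ of unit trace, indexed by $\mcl{V}^\ell$, such that
\begin{align}\label{eq:kernel}
\langle A,\Lambda^{\otimes\ell}\rangle\leq-\gamma\quad\text{for all }\Lambda\in\mcl{B}.
\end{align}
Suppose not. By the minimax theorem, for each $\ell$ there is a probability measure $\nu_\ell$ on $\mcl{B}$ with $\int\langle A,\Lambda^{\otimes\ell}\rangle\,d\nu_\ell\geq0$ for all such $A$. Averaging $\nu_\ell$ with its transpose gives $\int\Lambda^{\otimes\ell}d\nu_\ell\succeq0$. The same then holds for all lower tensor powers, by marginalization. A weak limit point $\nu$ of these measures satisfies
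\begin{align}
\Sigma_\ell\triangleq\int\Lambda^{\otimes\ell}\,d\nu\succeq0\quad\text{for every }\ell.
\end{align}

Let $\Lambda_0$ have the largest norm $s$ in the support of $\nu$. Write its singular value decomposition as $\sum_i\sigma_i\alpha_i\beta_i^{\mathsf T}$. The matrices $A_1=\sum_i\sigma_i\alpha_i\alpha_i^{\mathsf T}$ and $A_2=\sum_i\sigma_i\beta_i\beta_i^{\mathsf T}$ are positive semidefinite and have norm $s$. Apply $2\alpha^{\mathsf T}\Sigma_\ell\beta\leq\alpha^{\mathsf T}\Sigma_\ell\alpha+\beta^{\mathsf T}\Sigma_\ell\beta$ to each term in the expansion of $\Lambda_0^{\otimes\ell}$. This yields
\begin{align}
\int\langle\Lambda,\Lambda_0\rangle^\ell d\nu\leq\frac12\int\langle\Lambda,A_1\rangle^\ell d\nu+\frac12\int\langle\Lambda,A_2\rangle^\ell d\nu.
\end{align}
Since $\langle\Lambda,\Lambda_0\rangle\geq0$, the $\ell$-th root of the left side tends to $s^2$. Letting $\ell\to\infty$ through odd values, we find $\Lambda$ in the support of $\nu$ and $i\in\{1,2\}$ with $\langle\Lambda,A_i\rangle\geq s^2$. As $\|\Lambda\|\leq s$, the Cauchy-Schwarz inequality forces $\Lambda=A_i\succeq0$. This contradicts $\Lambda\in\mcl{B}$ and proves \eqref{eq:kernel}.

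Write $A=\sum_i\lambda_if_if_i^{\mathsf T}$ with unit vectors $f_i$. Independently choose $i$ with probability $\lambda_i$, a uniform sign, and uniform positions $J_1,\ldots,J_\ell\in\{1,\ldots,k\}$. Set $\xi(\bs{v})=\pm f_i(v_{J_1},\ldots,v_{J_\ell})$. Then $\xi$ has mean zero, and $\EE[\xi(\bs{v})\xi(\bar{\bs{v}})]=\langle A,\hat P_{\bs{v}\bar{\bs{v}}}^{\otimes\ell}\rangle$. \qed

\pf{Lemma~\ref{lem:merge}}
The decoder ranks the messages by posterior probability. If the first two are compatible, it returns a reproduction covering both. Otherwise it returns one covering the first. An error requires that the transmitted message $m$ is second and incompatible with the first, or that two other messages precede it. In either case, $p_mW^n(\bs{y}|\bs{x}_m)$ is at most the geometric mean of the corresponding two or three quantities. Summing over the messages and integrating over $\bs{y}$ gives \eqref{eq:merge}. \qed

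\pf{Theorem~\ref{thm:wide}}
\emph{Achievability in (a).} Cover each type class $\mcl{T}^k(Q)$ by $M_Q\leq e^{kR(Q)+o(k)}$ reproductions, and give all the resulting messages orthogonal signals of energy $2kC$. Let $Y_m$ be the projection of the output on the direction of message $m$, and let $Y_m^+$ be its positive part. Following the universal metric of \cite{csiszar80}, the decoder maximizes
\begin{align}
s_m=\tfrac12(Y_m^+)^2-\log M_{Q(m)},
\end{align}
where $Q(m)$ is the type of $m$. A message $\bar m$ that was not sent satisfies $\PP[s_{\bar m}\geq s]\leq e^{-s}/M_{Q(\bar m)}$ for all real $s$. If there are $N_k$ types, the error probability given $m$ is therefore at most
\begin{align}\label{eq:ach}
N_k\,\EE\big[\min\{1,e^{-s_m}\}\big]\leq N_kM_{Q(m)}^\rho\,\EE\big[e^{-\rho(Y_m^+)^2/2}\big]\leq2N_kM_{Q(m)}^\rho\,e^{-k\rho C/(1+\rho)}
\end{align}
for every $0\leq\rho\leq1$. The last step uses $\PP[Y_m\leq0]\leq e^{-kC}$ and $\EE[e^{-\rho Y_m^2/2}]\leq e^{-k\rho C/(1+\rho)}$. Optimizing $\rho$ for each type gives $\El_\infty(C)\geq\Ew(C)$.

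\emph{Converse in (a).} Let $Q$ be the minimizer in the statement. If $R(Q)<C/4$, then \eqref{eq:conv-wide} gives $\Eu_\infty(C)\leq\Ew(C)$.

If $R(Q)\geq C/4$, we use the standard sphere-packing argument. Take $0<c<\min\{R(Q),C\}$, let $\bs{V}\sim\mu_0$ as in \eqref{eq:ar}, and let $\bs{Y}=\sqrt{c/C}\,\bs{x}_{\bs{V}}+\bs{N}$. With probability tending to one, the log-likelihood ratio of this channel against pure noise is at most $kc+k^{2/3}$. The decoder thus succeeds with probability at most $e^{kc+k^{2/3}-r}+o(1)=o(1)$. With probability tending to one, the log-likelihood ratio against the true channel is at most $k(\sqrt C-\sqrt c)^2+k^{2/3}$. Changing measure gives $\Eu_\infty(C)\leq D(Q\|P_V)+(\sqrt C-\sqrt c)^2$. Now let $c\to\min\{R(Q),C\}$.

\emph{Part (b).} Let $\Phi^*=\max\Phi$, so that $\Ew(C)=C/2-\Phi^*$ for large $C$. The marginals of the matrices $\Lambda\succeq0$ with $\EE_\Lambda[g]\geq\Delta$ form a compact set that contains no maximizer of $\Phi$. Hence, for some $\eta>0$, Lemma~\ref{lem:sep} applies to $\mcl{N}=\{Q:\Phi(Q)\geq\Phi^*-\eta\}$.

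Each sequence with type in $\mcl{N}$ forms its own message, which we call \emph{inner}. The other type classes are covered as in (a), and their messages are called \emph{outer}. Regard $\xi(\bs{v})$ as a vector in the finite-dimensional $L^2$ space of its probability law. Adjoin further orthonormal vectors $\bs{e}_0$ and $\bs{e}_m$, one for each message. With $\theta=\min\{\gamma/2,1/8\}$ and $\beta=C^{-2/3}$, transmit $\sqrt{2kC}\,\bs{u}_m$, where
\begin{align}
\bs{u}_m=\begin{cases}\alpha_m\bs{e}_m+\sqrt\theta\,\xi(\bs{v})+\theta\bs{e}_0,&m=\{\bs{v}\}\text{ inner},\\ \alpha_m\bs{e}_m-\beta\bs{e}_0,&m\text{ outer},\end{cases}
\end{align}
and $\alpha_m$ makes the norm equal to one. For Gaussian densities,
\begin{align}
-\tfrac1k\log B(m,\bar m)&=\tfrac C2\big(1-\langle\bs{u}_m,\bs{u}_{\bar m}\rangle\big),\\
-\tfrac1k\log B(m,\bar m,\tilde m)&=\tfrac{2C}{9}\big(3-\langle\bs{u}_m,\bs{u}_{\bar m}\rangle-\langle\bs{u}_m,\bs{u}_{\tilde m}\rangle-\langle\bs{u}_{\bar m},\bs{u}_{\tilde m}\rangle\big).
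\end{align}

We now bound the terms of \eqref{eq:merge} for large $C$. All inner products between distinct messages are at most $9/64$, so every triple has exponent at least $55C/96$. Two incompatible inner messages have inner product at most $-\theta\gamma+\theta^2\leq-\theta^2$. An inner and an outer message have inner product $-\theta\beta$. There are at most $|\mcl{V}|^k$ messages, so these three kinds of terms together have exponent at least
\begin{align}\label{eq:three}
\tfrac C2+\min\big\{\tfrac{7}{96}C,\ \tfrac12\theta^2C,\ \tfrac12\theta C^{1/3}\big\}-3\log|\mcl{V}|.
\end{align}
Two outer messages have inner product $\beta^2$. By the Cauchy-Schwarz inequality,
\begin{align}
\sum_{m\text{ outer}}\sqrt{p_m}\leq\sum_{Q\notin\mcl{N}}\sqrt{M_Q\,P_V^k(\mcl{T}^k(Q))}\leq e^{k(\Phi^*-\eta)/2+o(k)}.
\end{align}
Pairs of outer messages thus have total exponent at least $C/2-\Phi^*+\eta-\frac12C^{-1/3}$. For large $C$, both this value and \eqref{eq:three} exceed $C/2-\Phi^*$. \qed

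\pf{Theorem~\ref{thm:gauss}}
For $s\geq1$, put $F(s)=\frac12(s-1-\log s)$ and $R_s=\frac12\log(s/\Delta)$. Define
\begin{align}\label{eq:gprimal}
E^*\triangleq\min_{s\geq1}\big[F(s)+E_C(R_s)\big].
\end{align}
After substituting \eqref{eq:EC}, the objective is convex in $\log s$ and concave in $\rho$. We may exchange the two optimizations, and for fixed $\rho$ the minimum is at $s=1+\rho$. Hence $E^*$ is the right side of \eqref{eq:gauss}. The derivative of that expression at $\rho=1$ is $C/4-\frac12\log(2/\Delta)$, which gives the last assertion of the theorem.

For achievability, use the shells $j-1<\|\bs{v}\|^2\leq j$, $1\leq j\leq Kk$, as classes. Sequences outside the shells count as errors, and their exponent $F(K)$ exceeds $E^*$ for a large constant $K$. Put $s=\max\{1,j/k\}$. Shell $j$ has probability at most $e^{-kF(s)+o(k)}$. By Rogers' theorem on covering a ball with smaller balls \cite{rogers}, it is covered by $e^{kR_s+o(k)}$ reproductions. Then \eqref{eq:ach} gives $\El_\infty(C)\geq E^*$.

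For the converse, let $s$ attain \eqref{eq:gprimal}, and let $\mu_0$ be uniform on the ball of radius $\sqrt{ks}$. Comparing densities and volumes gives the first two conditions of Lemma~\ref{lem:two}, with $a=kF(s)+o(k)$ and $r=kR_s$. If $R_s\geq C/4$, the sphere-packing argument in the proof of Theorem~\ref{thm:wide} gives $\Eu_\infty(C)\leq E^*$.

If $R_s<C/4$, the objective in \eqref{eq:gprimal} equals $F(s)+C/2-R_s$ near $s$. Its derivative is $\frac12-\frac1s$, so $s=2$. Two independent samples from $\mu_0$ then satisfy $\|\bs{V}-\bar{\bs{V}}\|^2/k\to4$ in probability. Compatibility requires $\|\bs{V}-\bar{\bs{V}}\|^2\leq4k\Delta$, which has vanishing probability because $\Delta<1$. These are the only properties of $\mu_0$ used in the proof of \eqref{eq:conv-wide}. That proof gives $\Eu_\infty(C)\leq F(2)+C/2-R_2=E^*$. \qed

\pf{Corollary~\ref{cor:noisy}}
Let $a_*$ and $\varrho$ be the center and radius of the smallest ball of $L^2(w)$ containing the $a_x$. The center lies in their convex hull, and $\varrho^2$ is the largest variance of $a_X$ over input distributions. We use the standard expansions \cite[Ch.~5]{gallager}
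\begin{align}
tC=\tfrac12\epsilon^2\varrho^2+O(\epsilon^3),\qquad E_0(\rho)=\tfrac{\rho}{1+\rho}\,tC+O(\epsilon^3),\quad0\leq\rho\leq1,
\end{align}
for the capacity and Gallager's function. Together with \eqref{eq:csiszar}, they give the lower bound.

Let $Q$ be the minimizer in the hypothesis, and suppose that $R(Q)\geq C/4$. Take $0<\lambda<1$ with $\lambda^2C<R(Q)$. The test channel $w(1+\epsilon a_*+\epsilon\lambda(a_x-a_*))$ has capacity $(\lambda^2+o(1))tC$. Each of its rows has divergence at most $((1-\lambda)^2+o(1))tC$ from the corresponding row of $W_\epsilon$. Hence $E_{\mathrm{sp}}(tR(Q))\leq t(E_C(R(Q))+o(1))$, and \eqref{eq:csiszar} gives the upper bound.

Otherwise $R(Q)<C/4$ and $G(Q)>\Delta$, and we use \eqref{eq:conv-dmc}. Since $d_W(x,\bar x)=\frac18\epsilon^2\|a_x-a_{\bar x}\|^2+O(\epsilon^3)$, we have $\EB=(\frac12+o(1))tC$. For a large constant $K$ and small $\epsilon$,
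\begin{align}
T(y'|y,x)=(1-K\epsilon)\mathbf{1}\{y'=y\}+\epsilon\,w(y')\Big(K+\frac{a_*(y')-a_x(y')}{2}\Big)
\end{align}
is a channel. It turns $\tilde W=w(1+\epsilon(a_x+a_{\bar x})/2)+O(\epsilon^2)$ into $\tilde W_T=w(1+\epsilon(a_*+a_{\bar x})/2)+O(\epsilon^2)$. Therefore $\ET\leq\frac18\epsilon^2\varrho^2+O(\epsilon^3)=(\frac14+o(1))tC$, and the upper bound follows. \qed

\pf{Theorem~\ref{thm:zero}}
Sending $\bs{V}$ losslessly with an expurgated code of rate $t\log|\mcl{V}|$ gives $\liminf_{t\to0}\El(t)\geq\EB$ for every $\Delta$. Part (a) then follows from \eqref{eq:conv-dmc} and $\ET\leq\EB$.

\emph{Part (b).} Choose $\Lambda\succeq0$ with $\EE_\Lambda[g]>\Delta$, and let $(\bs{V},\bar{\bs{V}})\sim\Lambda^{\otimes k}$. Partition the source sequences according to the Hamming weight of their codewords. There are at most $n+1$ parts, and $\Lambda^{\otimes k}\succeq0$. By the Cauchy-Schwarz inequality, the two codewords have equal weight with probability at least $1/(n+1)$.

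Conditioned on this event, the law of $(\bs{V},\bar{\bs{V}})$ is still positive semidefinite. Testing it against $\bs{v}\mapsto(-1)^{x_{\bs{v},j}}$ shows that the codewords differ at position $j$ with probability at most $1/2$. By Markov's inequality, with overall probability at least $(n+1)^{-2}$ they have equal weight and Hamming distance at most $n/2+1$. The probability of compatibility is exponentially small. So, for large $n$, some incompatible pair $\bs{v},\bar{\bs{v}}$ has both properties.

No decision covers both sequences. Hence
\begin{align}\label{eq:pair}
p_e\geq\big(\min_vP_V(v)\big)^k\sum_{\bs{y}}\min\big\{W^n(\bs{y}|\bs{x}_{\bs{v}}),W^n(\bs{y}|\bs{x}_{\bar{\bs{v}}})\big\}.
\end{align}
Equal weights mean that the patterns $(0,1)$ and $(1,0)$ occur equally often. By Chernoff's theorem, whose optimal parameter is $1/2$ by symmetry, the sum is at least $e^{-nd_W(0,1)/2-o(n)}$. Since $\EB=d_W(0,1)/2$, we obtain $\Eu(t)\leq\EB+O(t)$.

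\emph{Part (c).} Use the codebook of Section~\ref{sec:code}, with $\mcl{N}$ the set of all distributions. Since $\xi$ has mean zero, the letters $X,\bar X$ of two incompatible sequences at any position satisfy
\begin{align}\label{eq:gain}
\EE[d_W(X,\bar X)]=\EB-2\eta^2d_W(x_0,x_1)\,\EE[\xi(\bs{v})\xi(\bar{\bs{v}})]\geq\EB+2\eta^2\gamma\,d_W(x_0,x_1).
\end{align}

For three inputs, let $d_3$ be the minimum of $1+\max d_W$ and
\begin{align}
-\log\sum_y\big(W(y|x)W(y|\bar x)W(y|\tilde x)\big)^{1/3}.
\end{align}
By H\"older's inequality, $d_3$ is at least the average of the three pairwise values of $d_W$. Equality at $(x_0,x_0,x_1)$ requires $W(\cdot|x_0)$ to be proportional to $\sqrt{W(\cdot|x_0)W(\cdot|x_1)}$. Equality at $(x_0,x_1,x_1)$ requires the same of $W(\cdot|x_1)$. Both cannot hold, because the two rows differ. Thus $d_3$ has mean strictly larger than $\EB$ under three independent draws from $\pi^*$. The codebook changes this mean by $O(\eta)$.

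Fix $\eta$ small. For some $\kappa>0$ independent of $k$, the mean in \eqref{eq:gain} and the mean of $d_3$ for any three distinct sequences are both at least $\EB+2\kappa$. The positions are independent and the summands are bounded. Apply Hoeffding's inequality and a union bound over at most $2|\mcl{V}|^{3k}$ pairs and triples. For small $t$, there is a codebook in which all the corresponding empirical averages are at least $\EB+\kappa$. Lemma~\ref{lem:merge}, with one message for each sequence, gives $\El(t)\geq\EB+\kappa-3t\log|\mcl{V}|$. \qed

\pf{Theorem~\ref{thm:bec}}
For the converse, take $\max\{1/2,2\Delta\}<\beta<1$. Let $\bs{V}$ be uniform, and obtain $\bar{\bs{V}}$ by flipping each letter independently with probability $\beta$. Every $f:\{0,1\}^k\to\{\pm1\}$ satisfies
\begin{align}
\EE[f(\bs{V})f(\bar{\bs{V}})]=\sum_{I\subseteq\{1,\ldots,k\}}(1-2\beta)^{|I|}\hat f(I)^2\geq1-2\beta,
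\end{align}
where $\hat f(I)$ are its Fourier coefficients. The two codewords therefore have mean Hamming distance at most $\beta n$. Their distance is at most $\beta n+1$ with probability at least $1/(n+1)$, while compatibility is exponentially unlikely. So some incompatible pair has codewords at distance at most $\beta n+1$. For this pair, the sum in \eqref{eq:pair} is at least $\epsilon^{\beta n+1}$. Let $t\to0$, and then let $\beta$ decrease to $\max\{1/2,2\Delta\}$.

For achievability, lossless transmission gives $\frac12\log(1/\epsilon)$, so assume $\Delta>1/4$. Fix a small $\eta>0$ and an integer $L$ with $2(1-\eta)^L\leq\eta$. For each channel position $j$, choose a uniform source position $J_j$. Let the $j$-th letter of $\bs{x}_{\bs{v}}$ be $v_{J_j}$, flipped with probability $\eta$ independently for every $\bs{v}$ and $j$.

For a set $\mcl{S}$ of source sequences, let $\phi(\mcl{S})$ be the fraction of source positions at which its members do not all agree. Let $\psi(\mcl{S})$ be the corresponding fraction for their codewords. Then $\EE[\psi(\mcl{S})]\geq\phi(\mcl{S})-2\eta$ for every $\mcl{S}$, and $\EE[\psi(\mcl{S})]\geq1-\eta$ if $|\mcl{S}|=L$. There are at most $L2^{kL}$ nonempty sets of size at most $L$. For small $t$, Hoeffding's inequality gives a codebook with
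\begin{align}
\psi(\mcl{S})\geq\phi(\mcl{S})-3\eta\quad\text{if }|\mcl{S}|<L,\qquad
\psi(\mcl{S})\geq1-2\eta\quad\text{if }|\mcl{S}|=L.
\end{align}

The decoder lists the sequences whose codewords agree with the unerased output letters. A given set $\mcl{S}$ lies in the list with probability at most $\epsilon^{n\psi(\mcl{S})}$. Except with probability $L2^{kL}\epsilon^{n(2\Delta-4\eta)}$, the list therefore has fewer than $L$ members and satisfies $\phi\leq2\Delta-\eta$. In that case, copy the letters on which the members agree and choose the others uniformly at random. The result covers every member with probability at least $1-Le^{-k\eta^2/2}>0$ for large $k$. A common reproduction thus exists, and the decoder returns it. Hence
\begin{align}
\El(t)\geq(2\Delta-4\eta)\log(1/\epsilon)-tL\log2.
\end{align}
Letting $t\to0$ and then $\eta\to0$ completes the proof. \qed

\end{document}
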